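# On robust stability of the time-varying Kalman filter for unstabilizable linear systems: the sharp gain from noise to error

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the time-varying Kalman filter can amplify bounded process and measurement noise when the linear time invariant system need not be stabilizable. For positive definite noise weights, we show that the filter is input-to-state stable with respect to the modeled noise whenever it is asymptotically stable, even if it is not exponentially stable. For a system with $p$ outputs, the gain at time $k$ is at most a constant times $\min\{p,\sqrt{p\log(1+k/p)}\}$, and the influence of the initial error is at most a constant times $p/(p+k)$. The constant depends only on bounds for the data, for one stable observer, and for the nominal optimal cost. Given these bounds, it is independent of the state dimension and of any stabilizability margin. Both orders are attained for every $p$ and $k$. We also identify exactly the directions in which an unmodeled disturbance can make the error unbounded.

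## I. Introduction, Motivation, and Literature Review

Robustness of the Kalman filter is usually deduced from exponential stability, which Anderson and Moore (1981) established under detectability and stabilizability. Without stabilizability, the covariance may converge to a limit whose filter has poles on the unit circle (de Souza, Gevers, and Goodwin, 1986). The time-varying filter can nevertheless be asymptotically stable. Ni and Zhang (2016) and Zhang (2017) proved this for observable systems without process noise, and the former obtained polynomial rates in special cases. Rawlings, Quah, and Müller (2026) recently found necessary and sufficient conditions for asymptotic stability in the time invariant case. They also showed that an asymptotically stable filter can diverge under a disturbance that tends to zero.

The disturbance in their example enters where the model has no noise. This leaves open the question studied here: what can the noise that *is* in the model do, if it is bounded but otherwise arbitrary? A positive answer cannot come from the usual perturbation argument, since the error transition matrices need not be summable.

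Three earlier results come close. Hassibi and Kailath (2001) bound the *energy* gain of least-squares estimators, which does not give a uniform error bound under persistent noise. Boyd and Doyle (1987) bound peak gain by energy gain times a factor linear in the order, but only for stable time invariant filters. Bénéteau, Manolaki, and Seco (2019, Theorem 1.7) treat a scalar analogue. For a polynomial $f$ with simple zeros, none in the open unit disc, the least-squares residuals $1-qf$ have absolute coefficient sums bounded independently of the degree of $q$. Their constant depends on $f$.

We consider the system
$$x^+=Ax+Gw,\qquad y=Cx+v,\qquad x\in\mathbb R^n,\quad y\in\mathbb R^p \tag{1}$$
and the Kalman filter with prior mean $\bar x_0$, prior covariance $\Sigma_0\ge0$, and noise weights $Q,R>0$. After rescaling $w$ and $y$, we take $Q=I$ and $R=I$. Define
$$F(\Sigma)=A(I+\Sigma C'C)^{-1},\qquad \mathcal R(\Sigma)=GG'+F(\Sigma)\Sigma A'.$$
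The filter has covariance $\Sigma(k)=\mathcal R^k(\Sigma_0)$ and gain $L(k)=A\Sigma(k)C'(I+C\Sigma(k)C')^{-1}$, and $A-L(k)C=F(\Sigma(k))$. Its prediction error $e(k)=x(k)-\hat x(k)$ obeys
$$e(k+1)=(A-L(k)C)e(k)+Gw(k)-L(k)v(k). \tag{2}$$
The sequence $d=(w,v)$ is deterministic and arbitrary. For $d=0$ we write $e(k)=M(k)e(0)$. We measure $d$ by its largest trailing root mean square,
$$\|d\|_k=\max_{1\le m\le k}\Big(\frac1m\sum_{j=k-m}^{k-1}|d(j)|^2\Big)^{1/2},\qquad \|d\|_0=0 .$$
This is at most $\max_{j<k}|d(j)|$, and it tends to zero if $d(k)$ does.

Rawlings et al. (2026, Proposition 1) prove that the filter is asymptotically stable if and only if the following hold.

- **C1:** $(A,C)$ is detectable.
- **C2:** No nonzero vector in $\ker\Sigma_0$ is orthogonal to the stabilizable subspace of $(A,G)$.

We use quantitative versions with a parameter $\kappa\ge2$. Let $V_k^0$ be the optimal cost of the least-squares problem equivalent to the filter, recalled in Section II.

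- **K1:** There is a matrix $K$ such that $A,G,C,\Sigma_0,K$ have spectral norm at most $\kappa$, and $\|(A-KC)^j\|\le\kappa(1-1/\kappa)^j$ for all $j\ge0$.
- **K2:** When $d=0$, we have $V_k^0\le\kappa|e(0)|^2$ for all $k$ and $e(0)$.

C1 gives K1 for all large $\kappa$. C2 gives K2 for all large $\kappa$, by Lemma 6 of Rawlings et al. (2026). K2 also holds whenever $\Sigma_0\ge I/(2\kappa)$. Set
$$g_p(k)=\min\big\{p,\ \sqrt{p\log(1+k/p)}\big\}.$$

**Proposition 1 (Sharp robust stability).**

(a) *For each $\kappa$ there is a constant $c$, depending on nothing else, such that K1 and K2 imply*
$$|e(k)|\le c\,\frac{p}{p+k}\,|e(0)|+c\,g_p(k)\,\|d\|_k \tag{3}$$
*for all $e(0)$, $d$, and $k\ge0$.*

(b) *There is an absolute constant $c_0>0$ with the following property. For every $p,k\ge1$ there are two systems with $n=p$ that satisfy K1 and K2 with $\kappa=6$. In the first, $\|M(k)\|\ge c_0\,p/(p+k)$. In the second, $|e(k)|\ge c_0\,g_p(k)$ for $e(0)=0$, $w=0$, and some $v$ with $|v(j)|\le1$.*

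Since $g_p(k)\le p$, inequality (3) is an input-to-state stability estimate. Hence **C1 and C2, asymptotic stability, and input-to-state stability with respect to $(w,v)$ are all equivalent**. Under these conditions, vanishing noise gives vanishing error. The worst-case gain has three regimes. It is of order $\sqrt k$ until time $p$, then of order $\sqrt{p\log(1+k/p)}$, and it saturates at order $p$ after a time exponential in $p$.

The second result locates the failure observed by Rawlings et al. Let $\mathcal N$ be the sum of the controllable subspace of $(A,G)$ and the spectral subspace of $A$ for the eigenvalues off the unit circle.

**Proposition 2 (Unmodeled disturbances).** *Assume C1 and C2. Apply the same filter to the plant $x^+=Ax+Gw+br$, where $b\in\mathbb R^n$ and $r$ is a scalar sequence. If $b\in\mathcal N$, the contribution of $r$ to $e(k)$ has norm at most $c_b\max_{j<k}|r(j)|$, where $c_b$ depends on $b$, the system, and the prior, but not on $k$. If $b\notin\mathcal N$, some sequence $r(k)\to0$ makes the error unbounded, even with $e(0)=0$ and $d=0$.*

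We are not aware of either result in the literature. In what follows, $c$ denotes a constant that depends only on $\kappa$ and may change from line to line.

## II. Discussion of analysis tools

**Remark 3 (Lyapunov-like functions).** The constants of the modified $Q$-function of Rawlings et al. can be bounded in terms of $\kappa$ alone. By Proposition 1(b), those constants determine neither a decay rate nor a uniform gain. A proof of (3) must use the number of outputs and, by Example 3, the time invariance of (1).

**Remark 4 (Type of robustness).** For $A=C=\Sigma_0=1$ and $G=0$, we have $e(k)=(e(0)-\sum_{j<k}v(j))/(k+1)$. Unit noise confined to $j<k/2$ leaves an error near $1/2$. Thus $\|d\|_k$ in (3) cannot be replaced by a maximum in which each $|d(j)|$ is discounted by a factor tending to zero with its age.

### A. Optimization problems

Stack the first $k$ measurements and disturbances, so that
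$$\mathbf y=\mathcal O_kx(0)+\mathcal T_k\mathbf w+\mathbf v=\mathcal O_kx(0)+\mathcal D_k\mathbf d,\qquad x(k)=A^kx(0)+\mathcal G_k\mathbf w .$$
Here $\mathcal O_k$ has blocks $CA^j$, the strictly lower triangular $\mathcal T_k$ has blocks $CA^{i-1-j}G$, and $\mathcal G_k=[A^{k-1}G\ \cdots\ G]$.

For a prior $(\bar x_0,P)$, the filter estimate is the final state of the trajectory solving
$$V_k^0=\min_{\alpha,\hat{\mathbf d}}\ \tfrac12\big(|\alpha|^2+|\hat{\mathbf d}|^2\big)\quad\text{subject to}\quad \mathbf y=\mathcal O_k(\bar x_0+P^{1/2}\alpha)+\mathcal D_k\hat{\mathbf d}.$$
Put $\Gamma_P=\mathcal O_kP\mathcal O_k'+\mathcal D_k\mathcal D_k'>0$. The solution is
$$\pi=\Gamma_P^{-1}(\mathbf y-\mathcal O_k\bar x_0),\qquad \hat x(0\mid k)=\bar x_0+P\mathcal O_k'\pi,\qquad \hat{\mathbf d}=\mathcal D_k'\pi. \tag{4}$$
Define
$$\Lambda_k=\mathcal O_k'(I+\mathcal T_k\mathcal T_k')^{-1}\mathcal O_k,\qquad \Omega_k(P)=\mathcal O_k'\Gamma_P^{-1}\mathcal O_k=(I+\Lambda_kP)^{-1}\Lambda_k,$$
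with $\Lambda_0=0$. For $d=0$ we have $2V_k^0=e(0)'\Omega_k(P)e(0)$. Thus K2 says that $\|\Omega_k(\Sigma_0)\|\le2\kappa$.

Let $e_P$ and $M_P$ refer to the filter with prior covariance $P$. Twice the optimal cost is the sum of the squared normalized innovations, so
$$\Omega_{k+1}(P)-\Omega_k(P)=M_P(k)'C'\big(I+C\mathcal R^k(P)C'\big)^{-1}CM_P(k). \tag{5}$$
These facts are standard (Kailath, Sayed, and Hassibi, 2000).

**Lemma 5 (Change of prior).** *For $P,\tilde P\ge0$ and the same $e(0)$ and $d$,*
$$e_P(k)=e_{\tilde P}(k)+M_{\tilde P}(k)(\tilde P-P)\zeta,\qquad |\zeta|\le\|\Omega_k(P)\|\,|e(0)|+\|\Omega_k(P)\|^{1/2}|\mathbf d| .$$

*Proof.* Let $\zeta=\mathcal O_k'\pi$. Direct substitution shows that the prior $(\bar x_0+(P-\tilde P)\zeta,\ \tilde P)$ gives the same three quantities in (4), and hence the same estimate. Shifting the prior mean by $\xi$ changes $e_{\tilde P}(k)$ by $-M_{\tilde P}(k)\xi$, which proves the identity. Finally,
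$$\zeta=\Omega_k(P)e(0)+\mathcal O_k'\Gamma_P^{-1}\mathcal D_k\mathbf d,$$
and $\mathcal D_k\mathcal D_k'\le\Gamma_P$ gives the bound. ∎

### B. Linear systems

Assume K1 for the rest of Sections II and III. Let $A_K=A-KC$ and $\theta=(1-1/\kappa)^{1/4}$. The matrix $X=\sum_j\theta^{-4j}(A_K^j)'A_K^j$ satisfies $I\le X\le\kappa^3I$ and $A_K'XA_K\le\theta^4X$. Changing coordinates by $X^{1/2}$ affects our bounds only through $c$. We may therefore assume
$$\|A_K\|\le\theta^2<1 .$$

By Lemma 5 we can work mostly with one convenient prior. Following Bitmead, Gevers, Petersen, and Kaye (1985), we choose it to make the covariance monotone. Let
$$\sigma=\frac{1+\|G\|^2+\|K\|^2}{1-\theta^4},\qquad \bar\Sigma_j=\mathcal R^j(\sigma I).$$
Optimality of the Kalman gain gives $\bar\Sigma_1\le\sigma A_KA_K'+GG'+KK'\le(\sigma-1)I$. Since $\mathcal R$ preserves order,
$$\sigma I=\bar\Sigma_0\ge\bar\Sigma_1\ge\bar\Sigma_2\ge\cdots,\qquad \bar\Sigma_0-\bar\Sigma_1\ge I. \tag{6}$$
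We call this the *reference filter*. Its error is $\bar e$, its gain is $\bar L_j$, and its transition matrix is $\Phi(k,j)$. We write $\bar M(k)=\Phi(k,0)$ and $S_j=I+C\bar\Sigma_jC'$. Both $\bar L_j$ and $S_j$ have norm at most $c$. Equation (2) becomes
$$\bar e(j+1)=A_K\bar e(j)+(K-\bar L_j)C\bar e(j)+Gw(j)-\bar L_jv(j), \tag{7}$$
so it suffices to control $C\bar e$.

For $\Sigma,\Lambda\ge0$, let $\tau_s^2$ be the eigenvalues of $\Sigma\Lambda$, with $\tau_s\ge0$. Define
$$\Theta(\Sigma,\Lambda)=\sum_s\arctan\tau_s,\qquad \Psi(\Sigma,\Lambda)=\sum_s\frac{\tau_s^2}{1+\tau_s^2}.$$
Both functions are nondecreasing in each argument, and $\Psi\le\Theta$. Moreover, $\Psi(P,\Lambda_k)=\operatorname{tr}P\Omega_k(P)$.

The next lemma removes the state dimension from the estimates. Its proof is in Section VI.

**Lemma 6 (Effective dimension).** *For every $m$, the eigenvalues $\nu_s$ of*
$$W_m=\sum_{l<m}\theta^{-2l}(A^l)'C'CA^l$$
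*satisfy $\sum_s\min\{1,\sqrt{\nu_s}\}\le cp$. Moreover, $\Lambda_m\le W_m$ and $\Theta(\sigma I,\Lambda_m)\le cp$.*

## III. Unstabilizable systems and Hankel matrices

Fix $k\ge1$ and a unit vector $\eta\in\mathbb R^p$. For $0\le i\le k$ and $0\le j<k$, define
$$\lambda(i)=\Phi(k,i)'C'S_k^{-1/2}\eta,\qquad \chi(i)=\bar\Sigma_i\lambda(i),$$
$$u_w(j)=G'\lambda(j+1),\qquad u_v(j)=-\bar L_j'\lambda(j+1).$$
Let $u=(u_w,u_v)$ and $h(a)=u(k-a)$. Then $h(a)$ is the weight of the disturbance of age $a$:
$$\eta'S_k^{-1/2}C\bar e(k)=\lambda(0)'e(0)+\sum_{a=1}^kh(a)'d(k-a). \tag{8}$$
The identities $C\bar\Sigma_jF(\bar\Sigma_j)'=\bar L_j'$ and $\bar\Sigma_{j+1}=GG'+A\bar\Sigma_jF(\bar\Sigma_j)'$ give
$$\begin{aligned}\chi(j+1)&=A\chi(j)+Gu_w(j), & u_v(j)&=-C\chi(j),\\ \lambda(j)&=A'\lambda(j+1)+C'u_v(j),\quad & u_w(j)&=G'\lambda(j+1).\end{aligned} \tag{9}$$
Although the filter varies with time, its weights solve equations with constant coefficients. We first bound their mean age.

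**Lemma 7 (Mean age of the weights).** *We have $\sum_a|h(a)|^2\le1$, $|\chi(0)|^2\le\sigma$, and $\sum_aa|h(a)|^2\le cp$.*

*Proof.* Let $E_i=\lambda(i)'\chi(i)\ge0$. By (9), $E_{j+1}-E_j=|u(j)|^2$. Also $E_k\le1$, because $C\bar\Sigma_kC'\le S_k$, and $|\chi(0)|^2=\sigma E_0$. This proves the first two claims and gives $\sum_aa|h(a)|^2\le\sum_{i=0}^kE_i$.

By time invariance, the reference filter from time $i$ onward is the filter with prior covariance $\bar\Sigma_i$. Using (5) and then (6),
$$\begin{aligned}E_i&\le\operatorname{tr}\big[\bar\Sigma_i\Phi(k,i)'C'S_k^{-1}C\Phi(k,i)\big]\\&=\Psi(\bar\Sigma_i,\Lambda_{k+1-i})-\Psi(\bar\Sigma_i,\Lambda_{k-i})\\&\le\Psi(\bar\Sigma_i,\Lambda_{k+1-i})-\Psi(\bar\Sigma_{i+1},\Lambda_{k-i}).\end{aligned}$$
The sum over $i$ telescopes to $\Psi(\sigma I,\Lambda_{k+1})$, which is at most $cp$ by Lemma 6. ∎

Lemma 7 and the Cauchy–Schwarz inequality give a gain that still grows like $\sqrt{\log k}$. To stop this growth, we bound the nuclear norm $\|\cdot\|_*$ of a Hankel matrix. For time invariant filters this device is classical (Boyd and Doyle, 1987; see Peller, 2003, for its dyadic form). We apply it to a single row of the time-varying filter.

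**Lemma 8 (Hankel bound).** *Let $m=\lceil k/2\rceil$, and let $H=[h(\alpha+\beta-1)]_{\alpha,\beta=1}^m$, whose blocks are column vectors. Then $\|H\|_*\le cp$.*

*Proof.* Lemma 7 gives $\|H\|_F^2\le cp$. We show that $H$ is a matrix of rank at most $cp$ plus a matrix of nuclear norm at most $cp$.

Up to a fixed permutation of the rows, each column of $H$ lists $u$ on a window $[i,i+m)\subset[0,k)$. On that window, (9) reads
$$J\begin{bmatrix}\mathbf u_w\\ \mathbf u_v\end{bmatrix}=\begin{bmatrix}\mathcal G_m'\lambda(i+m)\\-\mathcal O_m\chi(i)\end{bmatrix},\qquad J=\begin{bmatrix}I&-\mathcal T_m'\\ \mathcal T_m&I\end{bmatrix}.$$
We have $JJ'=\operatorname{diag}(I+\mathcal T_m'\mathcal T_m,\ I+\mathcal T_m\mathcal T_m')$. Therefore $H=B_1X+B_2Y$, where $X$ has columns $\chi(i)$, $Y$ has columns $\lambda(i+m)$, and
$$\begin{aligned}B_1'B_1&=\Lambda_m\le W:=W_{k+1},\\ B_2'B_2&=\mathcal G_m(I+\mathcal T_m'\mathcal T_m)^{-1}\mathcal G_m'=\mathcal R^m(0)\le\sigma I.\end{aligned} \tag{10}$$
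The second line uses the batch formula for the error covariance with a zero prior.

By (9), $\chi^+=A_K\chi+Gu_w-Ku_v$. Lemma 7 then gives $\sum_i|\chi(i)|^2\le c$, so $\|X\|\le c$.

To bound $Y$, set $u_v(k)=S_k^{-1/2}\eta$. Then $\sum_{j\le k}|u_v(j)|^2\le2$ and
$$\lambda(i)=\sum_{l=0}^{k-i}(CA^l)'u_v(i+l).$$
Young's convolution inequality and Cauchy–Schwarz give, for every $\xi$,
$$|Y'\xi|\le\sqrt2\sum_{l=0}^k|CA^l\xi|\le c\,(\xi'W\xi)^{1/2}. \tag{11}$$

Let $\xi_s$ be orthonormal eigenvectors of $W$, with eigenvalues $\nu_s$. Write $H=\sum_sH_s$, where
$$H_s=B_1\xi_s\xi_s'X+B_2\xi_s\xi_s'Y.$$
Each $H_s$ has rank at most two. By (10), (11), and $\|X\|\le c$, it satisfies $\|H_s\|_*\le c\sqrt{\nu_s}$. By Lemma 6, the terms with $\nu_s\ge1$ sum to a matrix of rank at most $cp$, and the other terms have total nuclear norm at most $cp$. Let $\Pi$ be the orthogonal projection onto the range of the first sum. Then
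$$\|H\|_*\le\|\Pi H\|_*+\|(I-\Pi)H\|_*\le\sqrt{cp}\,\|H\|_F+cp\le cp.\qquad∎$$

**Proposition 9 (Noise response of the reference filter).** *If $e(0)=0$, then $|\bar e(k)|\le c\,g_p(k)\|d\|_k$.*

*Proof.* We bound $Z=\sum_{a=1}^k|h(a)|\,|d(k-a)|$ in two ways. Summation by parts gives
$$\sum_{a=1}^k\frac{|d(k-a)|^2}{a+p}\le\|d\|_k^2\sum_{a=1}^k\frac1{a+p}\le\|d\|_k^2\log(1+k/p).$$
Lemma 7 gives $\sum_a(a+p)|h(a)|^2\le cp$. Hence $Z\le c\sqrt{p\log(1+k/p)}\,\|d\|_k$.

For the second bound, set $h(a)=0$ for $a>k$. For each power of two $N\le k$, let
$$b_N^2=N\sum_{N\le a<2N}|h(a)|^2 .$$
Cauchy–Schwarz on each block gives $Z\le\sqrt2\,\|d\|_k\sum_Nb_N$.

Suppose $2\le N\le m/2$. Let $H^{(N)}$ be the submatrix of $H$ with block rows $N/4<\alpha\le N/2$ and columns $N/2<\beta\le2N$. It has at least $N/4$ block rows, and each contains every $h(a)$ with $N\le a<2N$. Thus
$$b_N\le2\|H^{(N)}\|_F\le2\|H^{(N)}\|_* .$$
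These submatrices have disjoint rows. Those with $\log_2N$ of a given parity also have disjoint columns. Fact 1 of Section VI, applied to each parity, bounds the sum of these $b_N$ by $4\|H\|_*\le cp$. At most three values of $N$ remain, and each has $b_N\le\sqrt{cp}$ by Lemma 7. Hence $Z\le cp\|d\|_k$.

Since $\eta$ and $k$ were arbitrary, (8) gives $|C\bar e(j)|\le c\,g_p(j)\|d\|_j$ for all $j$. For $j<k$, both $\|d\|_j$ and $|d(j)|$ are at most $\sqrt{k-j+1}\,\|d\|_k$. Also $g_p$ is nondecreasing and $g_p(1)\ge\sqrt{\log2}$. So (7) gives
$$|\bar e(k)|\le c\,g_p(k)\|d\|_k\sum_{j<k}\theta^{2(k-1-j)}\sqrt{k-j+1}\le c\,g_p(k)\|d\|_k.\qquad∎$$

The remaining ingredient concerns the initial error. It is proved in Section VI.

**Lemma 10 (Transient of the reference filter).** *We have $\|\bar M(k)\|\le cp/(p+k)$ for all $k\ge0$.*

**Proof of Proposition 1(a).** By linearity, Proposition 9 and Lemma 10 give (3) for the reference filter. Apply Lemma 5 with $P=\Sigma_0$ and $\tilde P=\sigma I$. By K2 and $|\mathbf d|\le\sqrt k\,\|d\|_k$,
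$$|e(k)-\bar e(k)|\le\frac{cp}{p+k}\big(|e(0)|+\sqrt k\,\|d\|_k\big).$$
Finally, $p\sqrt k/(p+k)\le g_p(k)$, because
$$\frac{p^2k}{(p+k)^2}\le\frac{pk}{p+k}\le p\min\{1,\log(1+k/p)\}.\qquad∎$$

**Proof of Proposition 2.** Constants in this proof may depend on the system. The disturbance adds $br(k)$ to the right side of (2). Let $\mathcal B$ be the subspace of vectors $b$ whose response is bounded by a constant times $\sup|r|$. By causality, the supremum may be restricted to past values. By (3), $\mathcal B$ contains the range of $G$.

Suppose (2), with $d=0$ and $e(0)=0$, is forced by $z(k+1)-Az(k)$ for a bounded sequence $z$. Then $e-z$ solves (2) with $w=0$, $v=Cz$, and initial value $-z(0)$. By (3), $\sup|e|$ is at most a constant times $\sup|z|$.

Taking $z=br$ shows that $A\mathcal B\subset\mathcal B$, so $\mathcal B$ contains the controllable subspace. If $b$ lies in the spectral subspace for the eigenvalues strictly inside or strictly outside the unit circle, take respectively
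$$z(k)=\sum_{j<k}A^{k-1-j}b\,r(j),\qquad z(k)=-\sum_{j\ge k}A^{k-1-j}b\,r(j),$$
with $A$ restricted to that subspace. In both cases $z^+-Az=br$, and $\sup|z|$ is at most a constant times $\sup|r|$. Hence $\mathcal N\subset\mathcal B$.

Now let $b\notin\mathcal N$, and let $T$ be a matrix of full row rank with kernel $\mathcal N$. Then $TG=0$ and $TA=A_\circ T$, where every eigenvalue of $A_\circ$ has modulus one. In particular, no nonzero orbit of $A_\circ$ or $A_\circ^{-1}$ tends to zero.

By (6), $\bar\Sigma_k$ has a limit $\Sigma_\infty$. Fact 2 of Section VI gives
$$\Sigma(k)-\bar\Sigma_k=M(k)(\Sigma_0-\sigma I)\bar M(k)'\to0 .$$
So $L(k)$ has a limit $L_\infty$. Put $X=T\Sigma_\infty T'$ and $E=TL_\infty(I+C\Sigma_\infty C')L_\infty'T'$. The limiting Riccati equation gives $A_\circ XA_\circ'=X+E$. Therefore
$$X\ge\sum_{j\ge1}A_\circ^{-j}E(A_\circ^{-j})',$$
which forces $E=0$ and $TL_\infty=0$.

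It follows that, for each fixed $a\ge0$, the coefficient of $r(k-1-a)$ in $Te(k)$ tends to $A_\circ^aTb$. Since $Tb\ne0$, we have $\sum_a|A_\circ^aTb|=\infty$. The maps $r\mapsto e(k)$ thus have unbounded norms on the Banach space of sequences tending to zero. The uniform boundedness principle supplies the required $r$. ∎

## IV. Examples

Examples 1 and 2 prove Proposition 1(b). They have $G=0$, $C=\Sigma_0=I$, and $\|A\|\le6$. Thus K1 holds with $K=A$ and $\kappa=6$, and K2 holds as well. An example of dimension less than $p$ is enlarged by appending a zero block to $A$. The error is
$$e(k)=A^k\Big(I+\sum_{j<k}(A^j)'A^j\Big)^{-1}\Big(e(0)-\sum_{j<k}(A^j)'v(j)\Big). \tag{12}$$

### Example 1: A weighted cycle

Fix $k,q\ge1$ and define the $q$-periodic sequence
$$\phi_j=\max\big\{q^{-1/2},\ 2^{-\operatorname{dist}(j,\,\{0,k\}+q\mathbb Z)}\big\}.$$
Then $\phi_0=\phi_k=1$ and $\phi_{j+1}/\phi_j\in[1/2,2]$. The sum $\omega=\sum_{j=0}^{q-1}\phi_j^2$ lies in $[1,5]$.

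Let $z_j$ be the standard basis of $\mathbb R^q$, indexed modulo $q$, and define $Z_qz_j=(\phi_{j+1}/\phi_j)z_{j+1}$. We have $\|Z_q\|\le2$ and $Z_q^jz_0=\phi_jz_j$, and each $(Z_q^j)'Z_q^j$ is diagonal.

Take $A=Z_q$. For $q=p$, (12) gives
$$|M(k)z_0|=\frac1{1+\sum_{j<k}\phi_j^2}\ge\frac1{1+5\lceil k/p\rceil}\ge\frac p{6(p+k)} .$$
This is the first claim of Proposition 1(b). For $q\le k$, $e(0)=0$, and $v(j)=z_j$, we obtain
$$|e(k)|=\frac{\sum_{j<k}\phi_j}{1+\sum_{j<k}\phi_j^2}\ge\frac{kq^{-1/2}}{1+5\lceil k/q\rceil}\ge\frac{\sqrt q}{11}. \tag{13}$$

### Example 2: Separated time scales

We next combine the cycle with $s$ slow modes, each of which contributes a multiple of $\sqrt q$ to the gain. For a small absolute constant $\varepsilon_0$, let
$$\varepsilon=\varepsilon_0/s^2,\qquad \mu_i=\varepsilon\,100^{-i}/q,\qquad i=1,\dots,s .$$
Let $A_0$ be upper bidiagonal, with diagonal entries $e^{\mu_i}$ and superdiagonal entries one. Take $A=A_0\otimes Z_q$, which has dimension $sq$ and norm at most six.

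Section VI shows that there are absolute constants $B\ge e$ and $c_1>0$ such that, for $e(0)=0$ and a suitable $v$ with $|v(j)|\le1$,
$$|e(k)|\ge c_1s\sqrt q\qquad\text{whenever }k\ge qB^s. \tag{14}$$

If $k\ge Bp$, choose $s=\min\{p,\lfloor\log_B(k/p)\rfloor\}$ and $q=\lfloor p/s\rfloor$. Then $sq\le p$ and $qB^s\le k$. Moreover, $s\sqrt q\ge\sqrt{ps/2}$, which is at least an absolute constant times $g_p(k)$.

If $k<Bp$, use (13) with $q=\min\{p,k\}$, noting that $g_p(k)\le\sqrt k\le\sqrt{Bq}$. This completes the proof of Proposition 1(b).

### Example 3: Time invariance and K2 are both needed

Take $q=k$ in Example 1, and consider the scalar time-varying system $x(j+1)=(\phi_{j+1}/\phi_j)x(j)$ with $C=\Sigma_0=1$. Its coefficients are bounded, it has a deadbeat observer, and its nominal cost is at most $|e(0)|^2/2$. For $v\equiv1$, the computation in (13) gives $|e(k)|\ge\sqrt k/11$. Thus (3) fails for time-varying systems, even with $p=1$.

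Next take $A=\operatorname{diag}(1,2)$, $C=I$, $G=0$, and $\Sigma_0=\xi\xi'$ with $\xi=(1,\sqrt k\,2^{-k})$. For $e(0)=0$ and $v\equiv(1,0)$,
$$|e(k)|=\frac{k\,|A^k\xi|}{1+\sum_{j<k}|A^j\xi|^2}\ge\frac37\sqrt k .$$
By continuity, the error remains at least $\sqrt k/3$ for a nearby positive definite prior. These systems satisfy K1 with a fixed $\kappa$, and they satisfy C2. So the constant in (3) must depend on the cost bound in K2.

## V. Conclusions

For a time invariant system with positive definite noise weights, an asymptotically stable Kalman filter is input-to-state stable with respect to the noise in its model. Under K1 and K2 with a fixed $\kappa\ge6$, the worst-case gain has order $\min\{p,\sqrt{p\log(1+k/p)}\}$ and the worst-case transient has order $p/(p+k)$. A bounded unmodeled disturbance can make the error unbounded exactly when its direction reaches an uncontrollable mode on the unit circle.

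We have not optimized the dependence on $\kappa$. Example 3 suggests that an extension to nonlinear least-squares estimators will need further assumptions, since their linearizations vary with time.

## VI. Proofs

We begin with four matrix facts.

**1.** If submatrices $H^{(l)}$ of $H$ have pairwise disjoint rows and pairwise disjoint columns, then $\sum_l\|H^{(l)}\|_*\le\|H\|_*$. To see this, place their polar factors in the corresponding positions of a zero matrix. The result has norm at most one, and its trace inner product with $H$ is the stated sum.

**2.** Define
$$F_*(\Lambda)=(I+GG'\Lambda)^{-1}A,\qquad \mathcal R_*(\Lambda)=C'C+A'\Lambda F_*(\Lambda).$$
Since $\xi'\Lambda_m\xi=\min_{\mathbf w}\big(|\mathbf w|^2+|\mathcal O_m\xi+\mathcal T_m\mathbf w|^2\big)$, dynamic programming gives $\Lambda_m=\mathcal R_*^m(0)$. For semidefinite arguments, we have the standard difference identities
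$$\mathcal R(\Sigma)-\mathcal R(\tilde\Sigma)=F(\Sigma)(\Sigma-\tilde\Sigma)F(\tilde\Sigma)',$$
$$\mathcal R_*(\Lambda)-\mathcal R_*(\tilde\Lambda)=F_*(\Lambda)'(\Lambda-\tilde\Lambda)F_*(\tilde\Lambda).$$

**3.** For $\Sigma,\Lambda\ge0$,
$$(I+\mathcal R(\Sigma)\Lambda)^{-1}F(\Sigma)=F_*(\Lambda)(I+\Sigma\mathcal R_*(\Lambda))^{-1}.$$
Indeed, $F(\Sigma)(I+\Sigma\mathcal R_*(\Lambda))$ and $(I+\mathcal R(\Sigma)\Lambda)F_*(\Lambda)$ both equal $A+F(\Sigma)\Sigma A'\Lambda F_*(\Lambda)$.

**4.** Suppose $\Sigma(t),\Lambda(t)\ge0$ satisfy $\dot\Sigma=\alpha\alpha'$ and $\dot\Lambda=\beta'\beta$ on $[0,1]$, with continuous matrices $\alpha,\beta$. Then
$$\int_0^1\|\beta(I+\Sigma\Lambda)^{-1}\alpha\|\,dt\le\Theta(\Sigma(1),\Lambda(1))-\Theta(\Sigma(0),\Lambda(0)).$$

*Proof.* By adding a small multiple of $I$ and passing to the limit, we may assume both paths are positive definite. Then $\Theta=\operatorname{tr}f(\Sigma\Lambda)$, where $f(z)=\arctan\sqrt z$ is analytic near the spectrum. Hence
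$$\dot\Theta=\operatorname{tr}\big[f'(\Sigma\Lambda)(\dot\Sigma\Lambda+\Sigma\dot\Lambda)\big].$$
Both $\Theta$ and the integrand are unchanged by the substitution
$$(\Sigma,\Lambda,\alpha,\beta)\mapsto\big(T\Sigma T',\ (T^{-1})'\Lambda T^{-1},\ T\alpha,\ \beta T^{-1}\big).$$
At a given $t$, we may therefore use balanced coordinates (compare Jonckheere and Silverman, 1983), in which $\Sigma=\Lambda=\operatorname{diag}(\tau_s)$. Let $\alpha_s$ be the rows of $\alpha$ and $\beta_s$ the columns of $\beta$. Then
$$\dot\Theta=\sum_s\frac{|\alpha_s|^2+|\beta_s|^2}{2(1+\tau_s^2)}\ge\sum_s\frac{|\beta_s||\alpha_s|}{1+\tau_s^2}\ge\|\beta(I+\Sigma\Lambda)^{-1}\alpha\|.\qquad∎$$

**Proof of Lemma 6.** Write $W=W_m$ and $\tilde A=A/\theta$. Then $W\le W_{m+1}=C'C+\tilde A'W\tilde A$.

The matrix $\tilde A$ differs from $A_K/\theta$ by a matrix of rank at most $p$, and $\|A_K/\theta\|\le\theta$. So at most $p$ singular values of $\tilde A$ exceed $\theta$. It follows that $\tilde A\tilde A'\le\theta^2(I+E)$ for some $E\ge0$ of rank at most $p$ and norm at most $c$.

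Recall that $\det(I+X+Y)\le\det(I+X)\det(I+Y)$ for $X,Y\ge0$. For $\tau\ge1$, we obtain
$$\begin{aligned}\det(I+\tau W)&\le\det(I+\tau C'C)\,\det\big(I+\tau W^{1/2}\tilde A\tilde A'W^{1/2}\big)\\&\le\det(I+\tau C'C)\,\det(I+E)\,\det\big((I+E)^{-1}+\tau\theta^2W\big)\\&\le(c\tau)^p\det(I+\tau\theta^2W).\end{aligned}$$
Taking logarithms gives
$$\sum_s\log\frac{1+\tau\nu_s}{1+\theta^2\tau\nu_s}\le p\log(c\tau).$$
Every term is nonnegative, and a term with $\nu_s\ge1/\tau$ is at least $\log(2/(1+\theta^2))>0$. Thus $\#\{s:\nu_s\ge t^2\}\le cp\,(1+\log(1/t))$ for $0<t\le1$. Integrating over $t$ proves the first claim.

Choosing $\mathbf w=0$ in Fact 2 gives $\Lambda_m\le W$. Consequently $\Theta(\sigma I,\Lambda_m)\le\sum_s\arctan\sqrt{\sigma\nu_s}\le cp$. ∎

**Proof of Lemma 10.** Fix $k$ and let $\Delta=\bar\Sigma_0-\bar\Sigma_1\ge I$. For $t\in[0,1]$, define
$$P_i(t)=\mathcal R^i(\bar\Sigma_1+t\Delta),\qquad N_m(t)=\mathcal R_*^m(tC'C).$$
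The path $P_i$ runs from $\bar\Sigma_{i+1}$ to $\bar\Sigma_i$, and $N_m$ runs from $\Lambda_m$ to $\Lambda_{m+1}$. By Fact 2, $\dot P_i=\alpha_i\alpha_i'$ and $\dot N_m=\beta_m'\beta_m$, where
$$\alpha_0=\Delta^{1/2},\quad\alpha_{i+1}=F(P_i)\alpha_i,\qquad\beta_0=C,\quad\beta_{m+1}=\beta_mF_*(N_m).$$
By Fact 3, the matrix
$$U(t)=\beta_{k-i}(I+P_iN_{k-i})^{-1}\alpha_i$$
is the same for all $i=0,\dots,k$. For each such $i$, Fact 4 gives
$$\int_0^1\|U(t)\|\,dt\le\Theta(\bar\Sigma_i,\Lambda_{k+1-i})-\Theta(\bar\Sigma_{i+1},\Lambda_{k-i}).$$
Sum over $i$ and apply Lemma 6. We find a $t$ with $\|U(t)\|\le cp/(k+1)$.

For this $t$, put $\tilde P=P_0(t)$. The expression for $U$ at $i=k$ is
$$U(t)=(I+tCP_k(t)C')^{-1}CM_{\tilde P}(k)\Delta^{1/2}.$$
Since $P_k(t)\le\sigma I$ and $\Delta\ge I$, we have $\|CM_{\tilde P}(k)\|\le cp/(k+1)$. Now apply Lemma 5 with $P=\sigma I$ and $d=0$. Because $\Omega_k(\sigma I)\le I/\sigma$ and $0\le\tilde P\le\sigma I$,
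$$\|C\bar M(k)\|\le2\|CM_{\tilde P}(k)\|\le cp/(k+1).$$
This holds for every $k$, so (7) gives $\|\bar M(k)\|\le cp/(k+1)$.

Finally, $\sigma\bar M(k)\bar M(k)'$ is the contribution of the initial error to the covariance $\bar\Sigma_k\le\sigma I$. Hence $\|\bar M(k)\|\le1$. The two bounds together prove the lemma. ∎

**Proof of (14).** All implied constants here are absolute. Take $\varepsilon_0\le e^{-2}$ and assume
$$\mu_sk\ge\log(1/\varepsilon). \tag{15}$$
Once $\varepsilon_0$ is fixed, (15) follows from $k\ge qB^s$ for a large absolute $B$.

*Reduction to a linear system.* Let $\iota$ be the first coordinate vector of $\mathbb R^s$. Define
$$J=I+\sum_{j<k}\phi_j^2(A_0^j)'A_0^j,\qquad f(j)=A_0^jJ^{-1}(A_0^k)'\iota .$$
The matrix inverted in (12) acts as $J$ on $\mathbb R^s\otimes z_0$. Choose $v(j)=(f(j)/|f(j)|)\otimes z_j$. The component of (12) along $\iota\otimes z_k$ gives
$$|e(k)|\ge\sum_{j<k}\phi_j|f(j)|\ge q^{-1/2}\sum_{j<k}|\iota'f(j)|. \tag{16}$$

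The eigenvector $\xi_i$ of $A_0$ for $e^{\mu_i}$ has $l$th entry $\prod_{r<l}(e^{\mu_i}-e^{\mu_r})$. Thus $\iota'\xi_i=1$ and $\xi_l'\xi_i=1+O(\varepsilon)$. Expand
$$f(j)=\frac q\omega\sum_i2\mu_i\gamma_i\,e^{-\mu_i(k-j)}\xi_i .$$
Multiplying $Jf(0)=(A_0^k)'\iota$ on the left by $e^{-\mu_lk}\xi_l'$ gives $\sum_i\Xi_{li}\gamma_i=1$ for each $l$. Here, with $\mu=\mu_i+\mu_l$,
$$\Xi_{li}=\frac{2q\mu_i}{\omega}\,\xi_l'\xi_i\Big(e^{-\mu k}+\sum_{a=1}^k\phi_{k-a}^2e^{-\mu a}\Big).$$
We have $\mu q\le\varepsilon$, and $e^{-\mu k}\le\varepsilon$ by (15). Summing period by period shows that the expression in parentheses is $(1+O(\varepsilon))\,\omega/(\mu q)$. Therefore
$$\Xi_{li}=\Xi^0_{li}+O(\varepsilon),\qquad\Xi^0_{li}=\frac{2\mu_i}{\mu_i+\mu_l}.$$

*Size of the coefficients.* The partial fraction expansion
$$\prod_l\frac{z-\mu_l}{z+\mu_l}=1-\sum_i\frac{2\mu_i\gamma_i^0}{z+\mu_i},\qquad\gamma_i^0=\prod_{l\ne i}\frac{\mu_i+\mu_l}{\mu_i-\mu_l},$$
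evaluated at $z=\mu_l$, shows that $\gamma^0$ solves the system with matrix $\Xi^0$. The spacing of the rates gives $1\le|\gamma_i^0|\le1.05$. The inversion formula for a Cauchy matrix gives
$$\big((\Xi^0)^{-1}\big)_{il}=\frac{2\mu_l\gamma_i^0\gamma_l^0}{\mu_i+\mu_l},$$
and these entries have modulus at most three. So $(\Xi^0)^{-1}(\Xi-\Xi^0)$ has absolute row sums $O(s^2\varepsilon)=O(\varepsilon_0)$. We fix $\varepsilon_0$ small enough that $1/2\le|\gamma_i|\le2$ for all $i$.

*Contribution of each scale.* The intervals $[1/\mu_l,2/\mu_l]$ are disjoint, and they lie in $[1,k]$ by (15). The $l$th interval contains at least $1/(2\mu_l)$ integers. For $a$ in that interval,
$$\Big|\sum_i\mu_i\gamma_ie^{-\mu_ia}\Big|\ge\mu_l\Big(\frac{e^{-2}}2-2\sum_{r\ge1}\big(100^{-r}+100^re^{-100^r}\big)\Big)\ge\frac{\mu_l}{25}.$$
Each interval therefore contributes at least $q/(25\omega)\ge q/125$ to the last sum in (16). This proves (14) with $c_1=1/125$. ∎
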